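# CUT PATHS AND THE DEPTH OF GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To compute a stable coloring with $m$ classes, message passing needs $m-1$ layers in the worst case. A recent theorem shows that polynomial filters in the adjacency matrix lower this to exactly $\lfloor m/2\rfloor$, and determines the worst case for degree-normalized filters to within one layer. We give a short, self-contained proof of the whole theorem. The upper bounds follow from one inequality: on every graph, the depth with polynomial filters and the depth without them sum to at most $m$. The three lower bounds follow from one construction: a path, cut into pieces and written in another basis. No entry of the resulting matrix has to be computed. The proof also closes the remaining gap, showing that normalized filters need exactly $\lfloor (m-1)/2\rfloor$ layers for every $m\ge3$.

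## 1 INTRODUCTION

Color refinement (1-WL) describes what a message-passing network can tell apart, with one round of the algorithm for each layer (Morris et al., 2019; Xu et al., 2019). A round may create just one new class, so reaching $m$ classes can take $m-1$ layers. A global filter, such as the resolvent of Katz (1953), lets a single layer count walks of all lengths. Anonymous (2026) proved that such filters bring the worst case down to $\lfloor m/2\rfloor$ and no further.

Most of that proof goes into the lower bounds. Message passing is handled by paths. Polynomial filters are handled by an explicit matrix, the *paired tail*: one verifies an orthogonal decomposition, bounds the entries, computes the closures, and realizes the matrix as the quotient of a graph. Normalized filters need a further computation, and for odd $m\ge 5$ the paired tail misses their upper bound by one. This suggests a question:

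> *Is there one reason for all three worst cases that can be checked without computing a matrix?*

There is. Every complete flag of rational subspaces that starts at the constant vectors is climbed, one dimension at a time, by the adjacency matrix of some graph. The climb can be interrupted wherever we like, and with a suitable flag each interruption costs global filters one layer. Figure 1 shows the three choices we need.

```
message passing       v1--v2--v3--v4--v5--v6--v7     6 layers
polynomial filters    v1--v2  v3--v4  v5--v6--v7     3 layers
normalized filters    v1--v2--v3  v4--v5  v6--v7     3 layers
```

Figure 1: The extremal examples for $m=7$. Each row shows the nonzero pattern of a symmetric matrix in an orthogonal basis $v_1,\dots,v_7$ chosen for that row. Message passing spends one layer per edge, and global filters spend one per piece.

### 1.1 Our Results

Let $\mathcal A$ be the algebra of polynomials in the adjacency matrix $A$, and $\mathcal D$ the algebra generated by $I$, $A$ and the degree matrix $D$. Write $\kappa$, $\tau$ and $\tau_{\mathcal D}$ for the numbers of steps in which refinement by $\{A\}$, $\mathcal A$ and $\mathcal D$ reaches the stable coloring.

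**Theorem** (Informal version of Theorem 1)**.** *On every graph, $\kappa$, $\tau$ and $\tau_{\mathcal D}$ are the least depths at which networks with the corresponding filters compute the stable coloring, and a single Katz filter suffices for $\tau$. Over graphs with $m\ge3$ stable classes, their maxima are $m-1$, $\lfloor m/2\rfloor$ and $\lfloor(m-1)/2\rfloor$.*

This contains Theorem 1 of Anonymous (2026). That theorem places the last maximum between $\lfloor m/2\rfloor-1$ and $\lfloor(m-1)/2\rfloor$, and the paper leaves its value undetermined for odd $m\ge7$.

For the upper bounds, we observe that a round of color refinement that gains only one class is a linear operation, so a global filter performs it at no cost. This gives $\tau+\kappa\le m$ (Proposition 3), and the factor one half is then just $\tau\le\kappa$. For the lower bounds, a path cut into $s$ pieces yields a graph with $\tau=s$ and $\kappa=m-s$ (Proposition 4).

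### 1.2 Related Work

**The earlier proof.** The model and the theorem are due to Anonymous (2026), whose proof is the only one we know. Our Propositions 1 and 2, which match layers with refinement steps, follow their arguments and are proved here in full. Two more ideas come from that paper. Its Proposition 6 squeezes a space between two others whose dimensions differ by one, in order to simulate a filter by a round of color refinement; we use such a squeeze for the opposite simulation. Its paired tail uses a difference of two unit vectors to split a class in three, as we do. To our knowledge, the inequality $\tau+\kappa\le m$, the common construction for all three bounds, and the exact value over $\mathcal D$ for odd $m\geq 7$ are new.

**Iteration numbers and walks.** Kiefer & McKay (2020) construct $n$-vertex graphs on which color refinement takes $n-1$ rounds. Partitions by walk counts go back to Powers & Sulaiman (1982); Kriege (2022) and Verbitsky & Zhukovskii (2023) compare them with color refinement. In dimension two, Lichter et al. (2019) and Döring & Neuen (2026) bound iteration numbers through chains of matrix algebras and matrix spaces.

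**Linear algebra.** Viewing refinement as an alternation between applying $A$ and closing a subspace is standard (Potapov, 2026, Chapter 4). So is realizing an integer matrix as the quotient of a graph (Damasco & Frettlöh, 2018), which Anonymous (2026) does with circulants. Our Lemma 1 combines a circulant realization with the tridiagonalization of Lanczos (1950), run backwards: we choose the Krylov spaces first and obtain the matrix from them.

## 2 PRELIMINARIES AND THE NETWORK MODEL

We describe the three refinements as chains of subspaces and then match their steps with layers.

**Partitions as subspaces.** Let $G$ be a simple graph with vertex set $V$, $n=|V|\geq 1$ vertices and maximum degree $\Delta$. We use $\mathbf 1$ for the all-ones vector, $\mathbf 1_C$ for the indicator of $C$, $e_i$ for unit vectors, and $\langle\cdot\rangle$ for real spans. For a set $\mathcal M$ of matrices and a subspace $U$, let $\mathcal MU$ be the span of all $Mx$ with $M\in\mathcal M$ and $x\in U$.

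For a partition $\pi$ of $V$, let $\mathbb K^\pi$ be the space of real vectors constant on its classes. Its dimension is the number of classes. A subspace $U\subseteq\mathbb R^V$ *induces* the partition $\pi$ in which $u$ and $v$ share a class when $x_u=x_v$ for all $x\in U$, and its *closure* is $\overline U=\mathbb K^\pi$. Closure is monotone, $U\subseteq\overline U$, and the *closed* spaces, those with $\overline U=U$, are exactly the $\mathbb K^\pi$. A matrix induces the same partition as its column space.

**Three refinements.** Starting from $X_0=Y_0=Z_0=\langle\mathbf 1\rangle$, put
$$X_{t+1}=\overline{X_t+AX_t},\qquad Y_{t+1}=\overline{\mathcal AY_t},\qquad Z_{t+1}=\overline{\mathcal DZ_t}.$$
Since $(A\mathbf 1_C)_v$ counts the neighbors of $v$ in $C$, the first chain is *color refinement*. It grows strictly until it stops at a space $\mathbb K^W$. The partition $W$ is the *stable coloring*, and $m$ denotes its number of classes. The second chain is *walk refinement*, and the third is its analogue for $\mathcal D$.

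The space $\mathbb K^W$ is $A$-invariant because the first chain stops there. It therefore contains the degree vector $A\mathbf 1$, so degrees are constant on the classes of $W$, and $\mathbb K^W$ is $D$-invariant too. Induction now gives $X_t\subseteq Y_t\subseteq Z_t\subseteq\mathbb K^W$. Hence all three chains reach $\mathbb K^W$. The first indices at which they do so are the *iteration numbers* $\kappa$, $\tau$ and $\tau_{\mathcal D}$, and
$$\tau_{\mathcal D}\le\tau\le\kappa\le m-1.\tag{1}$$

**The network model.** We use the model of Anonymous (2026) unchanged.

**Definition 1.** A *network of depth $L$ over* a set $\mathcal M$ of real $V\times V$ matrices computes feature matrices $H^{(1)},\dots,H^{(L)}$, with one row per vertex, from $H^{(0)}$ by
$$H^{(t+1)}_v=\phi_t\Big(H^{(t)}_v,\ \{\!\{H^{(t)}_w:w\in N(v)\}\!\},\ \big((MH^{(t)})_v\big)_{M\in F_t}\Big).$$
The finite sets $F_t\subseteq\mathcal M$ of *filters*, the functions $\phi_t$ and the widths are arbitrary and may be chosen for $G$.

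Throughout, $H^{(0)}$ is constant and nonzero, so its columns span $\langle\mathbf 1\rangle$. Let $(\mathcal M,R_t)$ be any of $(\{A\},X_t)$, $(\mathcal A,Y_t)$ and $(\mathcal D,Z_t)$. In each case $A\in\mathcal M$ and $R_{t+1}=\overline{R_t+\mathcal MR_t}$.

**Proposition 1.** *(i) In every network over $\mathcal M$, the columns of $H^{(t)}$ lie in $R_t$.*

*(ii) Suppose a finite set $F\subseteq\mathcal M$ satisfies $\overline{R_t+FR_t}=R_{t+1}$ for all $t$. Then with the filters $F$ in every layer and suitable updates, the columns of each $H^{(t)}$ span $R_t$.*

*Proof.* Both claims hold at $t=0$, and we use induction.

(i) The rows of $H^{(t)}$ are constant on each class $C$ of $R_t$, so the neighbor multiset at $v$ is determined by the numbers $(A\mathbf 1_C)_v$. Thus all three arguments of $\phi_t$ are determined by the values at $v$ of vectors in $R_t+\mathcal MR_t$. The new columns lie in the closure of this space.

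(ii) Let $\phi_t$ assign different unit vectors to the different arguments that occur. The new columns then span a closed space. Two vertices with the same argument agree on all of $R_t+FR_t$, so this closed space contains $R_{t+1}$. By (i) it equals $R_{t+1}$. □

A number $\zeta$ is a *faithful attenuation* if $I-\zeta A$ is invertible and $\overline{(I-\zeta A)^{-1}\mathbb K^\pi}=\overline{\mathcal A\mathbb K^\pi}$ for every partition $\pi$. The *Katz filter* $(I-\zeta A)^{-1}$ lies in $\mathcal A$ by Cayley–Hamilton, so the inclusion $\subseteq$ always holds.

**Proposition 2.** *The attenuation $\zeta_G=1/(\Delta^n+\Delta+1)$ is faithful.*

*Proof.* Write $\zeta=\zeta_G$. As $\zeta\Delta<1$, we have $(I-\zeta A)^{-1}=\sum_{l\geq 0}\zeta^lA^l$. Suppose $\mathcal A\mathbb K^\pi$ separates $u$ and $v$. Then for some class $C$, the integers $d_l=(A^l\mathbf 1_C)_u-(A^l\mathbf 1_C)_v$ are not all zero. The first nonzero one, $d_j$, has $j<n$ by Cayley–Hamilton. Both walk counts in $d_l$ lie between $0$ and $\Delta^l$, so
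$$\Big|\sum_{l>j}d_l\zeta^{l-j}\Big|\le\Delta^j\frac{\zeta\Delta}{1-\zeta\Delta}=\frac{\Delta^{j+1}}{\Delta^n+1}<1\le|d_j|.$$
Hence $\sum_l d_l\zeta^l\ne0$, and $(I-\zeta A)^{-1}\mathbf 1_C$ separates $u$ and $v$. □

## 3 THE EXACT DEPTH

**Theorem 1.** *Assume constant nonzero initial features.*

*(a) On every graph, the least depth of a network whose features induce $W$ is $\kappa$ over $\{A\}$, $\tau$ over $\mathcal A$, and $\tau_{\mathcal D}$ over $\mathcal D$. Over $\mathcal A$ it is attained with one Katz filter per layer, using $\zeta_G$ or any other faithful attenuation. Over $\mathcal D$ it is attained with filters that linearly span $\mathcal D$.*

*(b) For every $m\ge3$, over graphs with $m$ stable classes,*
$$\max\kappa=m-1,\qquad\max\tau=\lfloor m/2\rfloor,\qquad\max\tau_{\mathcal D}=\lfloor(m-1)/2\rfloor.$$
*Connected graphs attain all three maxima.*

*Proof of (a).* If $H^{(L)}$ induces $W$, then $\mathbb K^W\subseteq R_L$ by Proposition 1(i), so $L$ is at least the iteration number. Proposition 1(ii) attains that depth. Take $F=\{A\}$ in the first case, $F=\{(I-\zeta A)^{-1}\}$ with $\zeta$ faithful in the second, and a finite spanning set of $\mathcal D$ in the third. Proposition 2 allows $\zeta=\zeta_G$. □

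The upper bounds of (b) are proved in Section 3.1 and the lower bounds in Section 3.2.

### 3.1 The Trade-off and the Upper Bounds

**Proposition 3.** *Every graph satisfies $\tau+\kappa\le m$.*

*Proof.* Among the $\kappa$ rounds of color refinement, call a round *small* if it gains exactly one class and *large* otherwise. If $b$ rounds are large, then $\kappa+b\le m-1$. It suffices to show $\tau\le b+1$.

Suppose $X_i\subseteq\mathcal AY_t$ with $i<\kappa$. Since $\mathcal AY_t$ is $A$-invariant, it contains $X_i+AX_i$.

- If the next round is small, then $X_i\subsetneq X_i+AX_i\subseteq X_{i+1}$, and the outer spaces differ by one dimension. So $X_{i+1}=X_i+AX_i\subseteq\mathcal AY_t$.
- If it is large, taking closures gives $X_{i+1}\subseteq Y_{t+1}\subseteq\mathcal AY_{t+1}$.

Starting from $X_0\subseteq\mathcal AY_0$, we thus increase $t$ only at large rounds. We end with $\mathbb K^W=X_\kappa\subseteq\mathcal AY_b\subseteq Y_{b+1}$. □

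**Corollary 1.** *If $m\ge3$, then $2\tau\le m$ and $2\tau_{\mathcal D}\le m-1$.*

*Proof.* By (1), $2\tau\le\tau+\kappa\le m$.

The space $X_1$ is spanned by the indicators of the degree classes. By interpolation, each of them equals $p(D)\mathbf 1$ for a polynomial $p$. Hence $X_1+AX_1\subseteq\mathcal DZ_0$, so $X_2\subseteq Z_1$, and inductively $X_{t+1}\subseteq Z_t$ for all $t\ge1$. If $\kappa\ge2$, this gives $\tau_{\mathcal D}\le\kappa-1$, and so $2\tau_{\mathcal D}\le\tau+\kappa-1\le m-1$. If $\kappa\le1$, then $2\tau_{\mathcal D}\le2\le m-1$. □

### 3.2 The Cut Path

We first show that the action of $A$ on a flag can be prescribed. The set $T$ lists the places where the path is cut.

**Lemma 1.** *Let $w_1=\mathbf 1,w_2,\dots,w_m$ be a basis of $\mathbb Q^m$, let $U_k=\langle w_1,\dots,w_k\rangle$, and let $T\subseteq\{1,\dots,m-1\}$. For some $N$ there is a connected simple graph on $\{1,\dots,m\}\times\mathbb Z_N$ such that, identifying $x\in\mathbb R^m$ with the vector $(i,a)\mapsto x_i$,*
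$$U_k+AU_k=\begin{cases}U_k&\text{if }k\in T\cup\{m\},\\ U_{k+1}&\text{otherwise.}\end{cases}\tag{2}$$

*Proof.* Apply Gram–Schmidt without normalizing, and clear denominators. This gives orthogonal integer vectors with $U_k=\langle v_1,\dots,v_k\rangle$. Define the symmetric integer matrix
$$S=\sum_{1\le k<m,\ k\notin T}\big(v_kv_{k+1}^{\mathsf T}+v_{k+1}v_k^{\mathsf T}\big).$$
By orthogonality, $Sv_k$ is a combination of $v_{k-1}$ and $v_{k+1}$, where $v_0=v_{m+1}=0$. For $k<m$, the coefficient of $v_{k+1}$ is nonzero exactly when $k\notin T$. So (2) holds with $S$ in place of $A$.

Choose an integer $c>\max_{i,j}|S_{ij}|$ and put $N=4c$. Join $(i,a)$ to $(j,a')$ when
$$a-a'\in\{\pm1,\dots,\pm(c+S_{ij})\}\pmod N.$$
The rule is symmetric, and the listed residues are distinct and nonzero because $1\le c+S_{ij}<N/2$. The graph is therefore simple. It is connected because $(i,a)$ is adjacent to $(j,a+1)$ for all $i,j$. A vertex $(i,a)$ has $2(c+S_{ij})$ neighbors with first coordinate $j$, so
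$$Ax=2Sx+2c\,(x_1+\dots+x_m)\,\mathbf 1\qquad(x\in\mathbb R^m).$$
Since $\mathbf 1\in U_k$, we get $U_k+AU_k=U_k+SU_k$. □

It remains to choose a flag in which closure crosses each cut and does nothing else.

**Proposition 4.** *Let $m\ge3$, and let $T\subseteq\{2,\dots,m-2\}$ contain no two consecutive integers. Some connected graph with exactly $m$ stable classes has*
$$\kappa=m-1-|T|,\qquad\tau=|T|+1.$$
*If $2\notin T$, it also has $\tau_{\mathcal D}=|T|+1$.*

*Proof. The flag.* Put $w_1=\mathbf 1$ and, for $2\le k\le m$,
$$w_k=\begin{cases}e_{k-1}-e_k&\text{if }k\in T,\\ e_{k-1}&\text{if }k\notin T.\end{cases}$$
For $k\in T$ we have $k\pm1\notin T$ and $\langle w_k,w_{k+1}\rangle=\langle e_{k-1},e_k\rangle$. The spaces $U_k=\langle w_1,\dots,w_k\rangle$ therefore satisfy
$$U_k=\langle\mathbf 1,e_1,\dots,e_{k-1}\rangle=\{x:x_k=\dots=x_m\}\qquad(k\notin T).$$
These spaces are closed, and $U_m=\mathbb R^m$ shows that the $w_k$ form a basis. For $k\in T$, the vector $w_k$ splits the last class $\{k-1,\dots,m\}$ of $U_{k-1}$ by its values $1,-1,0$ into $\{k-1\}$, $\{k\}$ and $\{k+1,\dots,m\}$. Hence
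$$\overline{U_k}=\begin{cases}U_{k+1}&\text{if }k\in T,\\ U_k&\text{otherwise.}\end{cases}\tag{3}$$
Take the graph of Lemma 1. The identification there only repeats coordinates, so (3) holds on the graph as well. Thus the step from $U_k$ to $U_{k+1}$ is made by $A$ when $k\notin T$, and by closure when $k\in T$.

*Color refinement.* By (2) and (3), a round takes $U_k$, for $k\notin T$ and $k<m$, to the next space whose index is outside $T$. The chain starts at $U_1$, visits all $m-|T|$ such spaces, and stops at $U_m$. So $\mathbb K^W=U_m$, there are $m$ stable classes, and $\kappa=m-1-|T|$.

*Walk refinement.* Suppose $Y_t=U_k$ with $k\notin T$ and $k<m$, as is the case for $t=0$. Repeated use of (2) gives $\mathcal AU_k=U_j$, where $j$ is the least element of $T\cup\{m\}$ above $k$. If $j=m$, then $Y_{t+1}=\mathbb K^W$. Otherwise $Y_{t+1}=U_{j+1}$ by (3), and again $j+1\notin T$ and $j+1<m$. The chain takes one step for each element of $T\cup\{m\}$, so $\tau=|T|+1$.

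*Degrees.* If $2\notin T$, the degree vector $A\mathbf 1$ lies in $U_2=\langle\mathbf 1,e_1\rangle$. Then $Dx\in\langle x,e_1\rangle$ for all $x\in\mathbb R^m$, so every $U_j$ with $j\ge2$ is $D$-invariant. Each space $\mathcal AU_k=U_j$ above is then invariant under both $A$ and $D$, and so equals $\mathcal DU_k$. Hence $Z_t=Y_t$ for all $t$. □

*Proof of Theorem 1(b).* The upper bounds are (1) and Corollary 1. Proposition 4 attains them with the following subsets $T$ of $\{2,\dots,m-2\}$.

| Filters | $T$ | Depth |
|---|---|---|
| $\{A\}$ | the empty set | $\kappa=m-1$ |
| $\mathcal A$ | all even elements | $\tau=\lfloor(m-2)/2\rfloor+1=\lfloor m/2\rfloor$ |
| $\mathcal D$ | all odd elements | $\tau_{\mathcal D}=\lfloor(m-3)/2\rfloor+1=\lfloor(m-1)/2\rfloor$ |

This completes the proof. □

The first new case is $m=7$ with $T=\{3,5\}$, the bottom row of Figure 1. The basis is $\mathbf 1,\ e_1,\ e_2-e_3,\ e_3,\ e_4-e_5,\ e_5,\ e_6$, and normalized filters pass through
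$$1234567,\qquad 1|2|3|4567,\qquad 1|2|3|4|5|67,\qquad 1|2|3|4|5|6|7.$$

### 3.3 Comparison with the Paired Tail

For even $m$ and $T=\{2,4,\dots,m-2\}$, carrying out Gram–Schmidt would return, up to scaling, the vectors from which Anonymous (2026) builds the paired tail. The saving is that we never need those vectors:

- Orthogonality holds by construction, and closures are read from the basis $w_k$.
- The entries need no estimate, because adding a constant to all of them does not affect (2).
- The stable coloring is read from the flag, with no separate theory of reduced quotients.
- Message passing and normalized filters need no examples of their own, only other choices of $T$.

The explicit computation does yield something that ours does not, namely witnesses on only $2m^2+2m$ vertices. The order of the witnesses is not part of the theorem, and we have not tried to keep it small.

## 4 CONCLUSION

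A global filter absorbs every round of color refinement that gains a single class, which gives $\tau+\kappa\le m$. Cut paths meet this bound for every value of $\tau$ from $1$ to $\lfloor m/2\rfloor$, with $\kappa$ counting edges and $\tau$ counting pieces. The three worst cases arise from leaving the path whole, cutting it as often as possible, and cutting it as often as possible while keeping its first three vertices together.

## AI USE STATEMENT

The proofs and the text were produced by an AI system, Anthropic's Claude. They have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Sections 2 and 3 contain the entire proof, which relies on no machine computation and no cited result. Its only outside tools are the Cayley–Hamilton theorem, Gram–Schmidt orthogonalization, polynomial interpolation and the geometric series.
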